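# Tight Bounds on Contribution Bounding under Asymmetric Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Asymmetric differential privacy (ADP) makes it possible to declare locations safe without ever being wrong. If no record can contain two visits, a location whose count is $k$ below the threshold is certified with probability $1-e^{-k\epsilon}$, however many locations there are. This paper determines what happens when larger records are possible. First, let records with $\Delta$ visits be allowed, and require utility only when none occurs. For fixed $\epsilon$, large enough thresholds and datasets, and $k\sim\kappa\ln\Delta$, the optimal probability tends to $\min\{1,(1-e^{-\epsilon})/(1-e^{-1/\kappa})\}$ as $\Delta\to\infty$. Second, let all records over $d$ locations be allowed, and require utility when each of the $n$ records has at most $s$ visits. For $\epsilon\le1$ and $n\ge(d/\epsilon)^3$, the least margin that allows probability $0.9$ at every threshold is

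$$\Theta\left(\frac1\epsilon\left[s+\ln n\cdot\ln\left(1+\frac{s\ln(ed/s)}{\ln n}\right)\right]\right).$$

Finally, we show that $O(\ln(1/\delta)/\eta)$ dummy records turn any order-invariant $\epsilon$-ADP mechanism on unrestricted binary records into a mechanism with $(\epsilon+\eta,\delta)$ add/remove differential privacy.

## 1 INTRODUCTION

Differential privacy (DP) [9] is the standard requirement for publishing statistics about individuals, but a pure DP mechanism can never be certain of a nontrivial answer. Takagi, Cao and Yoshikawa [17] introduced asymmetric differential privacy (ADP) to remove this limitation. ADP hides that a person visited a location, and it may reveal that the person did not. An ADP mechanism can therefore certify that few infected people visited a location, and the certificate is always correct.

For one location whose count is $k$ below the threshold, they show that the best probability of a certificate is $1-e^{-k\epsilon}$. Their asymmetric Laplace mechanism (aLap) attains it. If every individual is at one location, their Algorithm 4 attains it for any number of locations at once. Otherwise they divide the privacy budget, and the required margin $k$ grows linearly in the number of visits that a record can contain.

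This paper considers the common situation between these two. For example, most people visit a few places in a day, but a courier may visit hundreds. Under DP, we drop the courier's record and add noise for the others [1]. Under ADP, this causes wrong certificates and also breaks privacy (Example 1). How much must a mechanism pay for the possibility of a large record?

We show that it must pay even on datasets that contain no such record, and that the price is much lower than that of dividing the budget. For people with one visit, the price is logarithmic in the largest possible record, and we find the limiting trade-off exactly. For people with up to $s$ visits, the answer also depends on the size $n$ of the dataset. With $d$ locations and polynomially many people, the optimal margin has order $(s+\ln d\cdot\ln(1+s))/\epsilon$. It rises to $s\ln(ed/s)/\epsilon$ as $n$ grows.

The logarithmic terms come from the record that visits every location. This record can stand in for any other, so it forces an ADP mechanism to behave partly like a DP mechanism. The same observation gives a general conversion from ADP to DP.

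We make three contributions.

- We find the limiting optimal probability of a certificate for single-visit data when records may have $\Delta$ visits (Theorem 1).
- We find the optimal margin for general $s$ up to absolute constants, for $\epsilon\le1$ and $n\ge(d/\epsilon)^3$, including the effect of large records that do occur (Theorem 2).
- We convert order-invariant ADP mechanisms on unrestricted records into DP mechanisms without discarding data (Theorem 3). This limits what ADP can gain on further queries, a direction proposed in [17].

### 1.1 Related Work

The closest work is [17], whose lower bound concerns a single decision problem. Doudalis et al. [8] gave an earlier one-sided definition, which classifies whole records. Borgs et al. [5] showed that a DP mechanism on any set of datasets extends to all datasets at twice the budget. Theorem 1 implies that no constant factor suffices for ADP.

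Ghazi et al. [12] turn one-sided privacy into DP by subsampling, which discards a fraction of the records. Case et al. [6] study non-negative padding under $(\epsilon,\delta)$-DP, and Feldman et al. [10] use dummy records for privacy amplification. We use a similar padding distribution, but our dummies are records that visit every location.

Our lower bounds use the packing argument of Hardt and Talwar [13] and random multiplicities in the manner of Bhaskara et al. [4]. The accumulation of extreme values along a tree follows the continual counting bounds of Bairaktari et al. [3] and Harrison and Leeman [14]. Our second mechanism uses noise whose tail steepens near a boundary, as in Dagan and Kur [7]. It also uses a distance-discounted maximum of likelihoods, as in Fitzsimons [11], which is related to inverse sensitivity [2].

## 2 BACKGROUND

Here, we first recall ADP. Then, we define the monitoring problem and explain why the usual contribution bounding fails. Table 1 lists our notation.

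| Symbol | Meaning |
|---|---|
| $d,\ n$ | The numbers of locations and records. |
| $\mathbf 1_S\in\{0,1\}^d$ | The record that visits the set $S$ of locations. |
| $c_j(D)$ | The number of records of $D$ that visit $j$. |
| $T,\ k$ | A threshold and a margin (positive integers). |
| $C\subseteq[d]$ | The set of certified locations. |
| $\Delta$ | The number of visits that privacy must allow for. |
| $s$ | The number of visits that utility is designed for. |

Table 1: Notation.

### 2.1 Asymmetric Differential Privacy

A dataset is a list of $n$ records, some of which may be zero. We use the policy of [17] in which visiting is sensitive and not visiting is non-sensitive.

**Definition 1 ($\epsilon$-ADP [17]).** *A mechanism $\mathcal M$ satisfies $\epsilon$-ADP if*
$$\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]$$
*for every event $E$, whenever $D'$ is obtained from $D$ by lowering one record, i.e., by deleting some of its visits.*

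The universe of records is all of $\{0,1\}^d$ unless we restrict it to records with at most $\Delta$ visits. A mechanism is *order-invariant* if permuting the records does not change its output distribution. Shuffling the input makes any mechanism order-invariant and preserves ADP.

### 2.2 Location Monitoring

**Definition 2 (Monitor).** *A monitor with threshold $T$ is an $\epsilon$-ADP mechanism whose output $C\subseteq[d]$ never contains a location with $c_j(D)\ge T$. The margin of location $j$ is $T-c_j(D)$.*

Following [17], we call a certificate a *one-sided true positive* (OTP). A monitor has *OTP probability $\gamma$ at margin $k$* on a class of datasets if $\Pr[j\in C]\ge\gamma$ for every dataset in the class and every location $j$ with margin at least $k$.

If records have at most $\Delta$ visits, aLap adds exponential noise of mean $\Delta/\epsilon$ to each count and certifies the noisy counts below $T$. Its OTP probability is $1-e^{-k\epsilon/\Delta}$.

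### 2.3 Contribution Bounding

**Definition 3 (Regular dataset).** *A record is light if it has at most $s$ visits, and heavy otherwise. A dataset is $(s,g)$-regular if each location is visited by at most $g$ heavy records.*

We require utility only on regular datasets. Privacy and the correctness of certificates must hold on all datasets. We write $\ell(D)$ for the vector of counts of the light records.

**Example 1 (Dropping heavy records).** Let $s=1$. Let $D$ consist of the record $(1,1)$, and let $D'$ consist of $(1,0)$. Suppose that we drop heavy records and apply aLap. The first noisy count can be below 1 on $D$, but not on $D'$. This violates ADP for every $\epsilon$.

## 3 OPTIMAL ONE-SIDED ERROR

In this section, we state the two main results. Section 4 proves the limits, and Section 5 gives the mechanisms.

**Theorem 1 (Single visits).** *Fix $\epsilon>0$ and $\kappa>0$, and restrict the universe to records with at most $\Delta$ visits. Let $\Delta\to\infty$ and $k/\ln\Delta\to\kappa$, with any $d\ge\Delta$, $T\ge2k$ and $n>\Delta T$. Then the optimal OTP probability at margin $k$ on $(1,0)$-regular datasets tends to*
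$$\min\left\{1,\ \frac{1-e^{-\epsilon}}{1-e^{-1/\kappa}}\right\}.$$
*If instead $k=o(\ln\Delta)$, it is at most $1-e^{-\epsilon}+o(1)$.*

Thus, the margin needed for near-certain success is $(1+o(1))\ln\Delta/\epsilon$. A margin of $o(\ln\Delta)$ is asymptotically worth no more than a margin of 1 at a single location.

For the second result, let
$$L=\ln n,\qquad U=\ln(ed/s),\qquad h=s+L\ln(1+sU/L).$$

**Theorem 2 (Multiple visits).** *Let the universe be $\{0,1\}^d$ with $d\ge2$. Let $0<\epsilon\le1$, $1\le s\le d$, $g\ge0$ and $n\ge(d/\epsilon)^3$. Let $k^*$ be the least $k$ such that, for every threshold $T$, some monitor has OTP probability $0.9$ at margin $k$ on $(s,g)$-regular datasets. Then, with absolute constants,*
$$k^*=\Theta\left(h/\epsilon+\min\{g,\ d/\epsilon\}\right).$$

**Example 2 (Dependence on $n$).** If $n=d^{O(1)}$, then $h=\Theta(s+\ln d\cdot\ln(1+s))$. For $g=0$, the possibility of heavy records then costs a factor of order $\ln d$ when $s=1$, but only a constant factor once $s\ge\ln d\cdot\ln\ln d$. If $\ln n\ge sU$, then $h=\Theta(s\ln(ed/s))$.

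## 4 THEORETICAL BOUNDS

Here, we first construct hard datasets and prove two lemmas about them. Then, we apply the lemmas at one scale for Theorem 1 and at many scales for Theorem 2. By shuffling, we may assume that the monitor is order-invariant.

### 4.1 Hard Datasets

Fix a set $J$ of locations such that $\mathbf 1_J$ is in the universe. Fix integers $K\ge k$ and $H\ge1$, and a family $\mathcal F$ of subsets of $J$ with sizes between 2 and $s$. Draw
$$x\in\{0,\dots,K\}^J,\qquad \nu\in\{0,\dots,H-1\}^{\mathcal F}$$
uniformly and independently. The dataset $D(x,\nu)$ consists of:

- $\nu_S$ copies of $\mathbf 1_S$ for each $S\in\mathcal F$;
- as many single-visit records as make the margin of each $j\in J$ equal to $x_j$;
- zero records in the remaining positions.

We assume
$$T\ge K+H\max_{j}|\{S\in\mathcal F:j\in S\}|,\qquad n>|J|\,T.\tag{1}$$
Then the dataset is well defined, is $(s,0)$-regular, and has a zero record. Let $C$ be the monitor's output on it. Probabilities below are over $x$, $\nu$ and $C$.

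Fix $\lambda\in(0,1)$. For a block $A\subseteq J$ that meets $C$, define
$$\omega_j(x)=\frac{\lambda^{x_j}}{\sum_{i\in A\cap C}\lambda^{x_i}}\quad(j\in A\cap C),\qquad \sigma(A)=1-\max_{j\in A\cap C}\omega_j(x).$$
These are the weights of the exponential mechanism [15]. Put $\sigma(A)=0$ if $A\cap C=\emptyset$. The value $\sigma(A)$ is near 1 when many certified locations of $A$ have nearly the smallest certified margin. The next lemma shows that ADP limits how often this happens.

A *transversal* of disjoint blocks is a subset of their union with at most one location from each block.

**Lemma 1.** *Let $A_1,\dots,A_t\subseteq J$ be disjoint. Suppose that their transversals of size at least 2 all belong to $\mathcal F$ and number at most $\xi H$. Then*
$$\frac1t\sum_{a=1}^t\mathbb E\,\sigma(A_a)\le\frac{1-e^{-\epsilon}+\xi}{1-\lambda^t}.$$

**Proof.** Let $p(x,\nu,C)$ be the probability of output $C$ on $D(x,\nu)$. Let $p^\top(x,\nu,C)$ be this probability after one zero record is replaced by $\mathbf 1_J$. If $p^\top(x,\nu,C)>0$, then $x_j\ge1$ for all $j\in C\cap J$, because certificates are correct.

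Call $\nu$ *interior* if $\nu_S\le H-2$ for all transversals $S$ of size at least 2. This has probability at least $1-\xi$. Suppose that $\nu$ is interior and $p^\top(x,\nu,C)>0$, and let $S\subseteq C$ be a transversal. Lowering $\mathbf 1_J$ to $\mathbf 1_S$ gives
$$p^\top(x,\nu,C)\le e^\epsilon\,p(x-\mathbf 1_S,\nu+e_S,C),\tag{2}$$
where $e_S$ is the unit vector of $S$, or zero if $|S|\le1$. The shifted parameters remain in their ranges.

Choose $S$ by drawing one location with probabilities $\omega_j(x)$ from each block that meets $C$, independently. Let $W_S(x,C)=\prod_{j\in S}\omega_j(x)$ be its probability. Average (2) over $S$, and sum over $C$ and over all $(x,\nu)$ with $\nu$ interior. For fixed $S$, the shift of $(x,\nu)$ is injective, and $(x,\nu)$ is uniform. Changing variables and adding non-negative terms, we obtain
$$e^{-\epsilon}(1-\xi)\le\mathbb E\sum_S W_S(x+\mathbf 1_S,C).\tag{3}$$

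The sum in (3) factors over the blocks. A block that misses $C$ contributes 1. Any other block $A$ contributes, with $\omega_j=\omega_j(x)$,
$$\sum_{j\in A\cap C}\frac{\lambda\omega_j}{1-(1-\lambda)\omega_j}
=1-(1-\lambda)\sum_{j\in A\cap C}\frac{\omega_j(1-\omega_j)}{1-(1-\lambda)\omega_j}
\le1-(1-\lambda)\sigma(A).$$
Let $\bar\sigma\in[0,1]$ be the mean of the $\sigma(A_a)$. By the AM–GM inequality and then convexity in $\bar\sigma$, the product is at most
$$(1-(1-\lambda)\bar\sigma)^t\le1-(1-\lambda^t)\bar\sigma.$$
Substituting this into (3) proves the lemma. Q.E.D.

**Lemma 2.** *Suppose that the monitor has OTP probability $\gamma$ at margin $k$ on the hard datasets, and let $\tau=1-k/(K+1)$. For every nonempty $A\subseteq J$ and $\alpha>0$,*
$$\Pr\big[|A\cap C|\ge\alpha|A|\big]\ge\gamma-\alpha/\tau-(\tau|A|)^{-1/2}.$$

**Proof.** Let $E$ be the event in the statement. Let $X$ be the number of $j\in A$ with $x_j\ge k$, which is binomial with mean $\tau|A|$. The number of these locations that are certified has expectation at least $\gamma\tau|A|$. It is also at most
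$$\alpha|A|+X\mathbf 1_E\le\alpha|A|+\tau|A|\mathbf 1_E+\big|X-\tau|A|\big|.$$
The last term has expectation at most $\sqrt{\tau|A|}$. Q.E.D.

### 4.2 Single Visits

**Proof of the upper bounds on the OTP probability in Theorem 1.** We allow $\kappa=0$. Fix $\theta>0$ with $\kappa\theta<1$, and fix $\rho\in(0,1]$ with $(1+\rho)\kappa\theta<1$. Take
$$|J|=\Delta,\quad\mathcal F=\emptyset,\quad H=1,\quad K=\lfloor(1+\rho)k\rfloor,\quad\lambda=e^{-\theta}.$$
Then (1) holds and $\tau\ge\rho/2$. Let $\gamma$ be the OTP probability. By Lemma 2, $|J\cap C|\ge\Delta/\ln\Delta$ with probability at least $\gamma-o(1)$. On this event, the weights of the block $J$ satisfy
$$\max_j\omega_j\le e^{\theta K}\ln\Delta/\Delta=o(1).$$
Hence $\mathbb E\,\sigma(J)\ge\gamma-o(1)$. Lemma 1 with $t=1$ and $\xi=0$ gives
$$\gamma\le\frac{1-e^{-\epsilon}}{1-e^{-\theta}}+o(1).$$
Finally, let $\theta$ increase to $1/\kappa$, or to infinity if $\kappa=0$. Q.E.D.

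### 4.3 Multiple Visits

With $s$ visits, we would like to apply Lemma 1 to $s$ large blocks. However, the dataset must then contain all their transversals, and it has only $n$ records. We can use only about $\ln n/\ln B$ blocks of size $B$. Therefore, we use many block sizes and show that their costs add up.

**Proof of the lower bound in Theorem 2.** Suppose that margin $k$ is achievable at every threshold. Since $h\le s+sU\le2d$, we may assume $k\le d/\epsilon$.

*Step 1: packing.* Take $T=k$. Let $m=d$ if $k\le g$, and $m=s$ otherwise. For $S\subseteq[m]$, let $D_S$ have $k$ copies of $\mathbf 1_S$ and zero records elsewhere. Each $D_S$ is $(s,g)$-regular, and its output distribution is at most $e^{k\epsilon}$ times that of $D_\emptyset$. Location 1 is never certified on $D_{\{1\}}$, so $e^{k\epsilon}\ge10$.

Let $S$ be uniform. On $D_S$, we have $C\cap S=\emptyset$ and $\mathbb E|C\cap[m]|\ge0.45m$. Thus, the event that $C\cap S=\emptyset$ and $|C\cap[m]|\ge m/4$ has probability at least $0.2$. If the monitor is run on $D_\emptyset$ instead, this event has probability at most $2^{-m/4}$. Therefore, $2^{m/4}\le5e^{k\epsilon}\le e^{2k\epsilon}$, and $m\le12\epsilon k$. In both cases,
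$$s\le12\epsilon k,\qquad k\ge\min\{g,\ d/(12\epsilon)\}.\tag{4}$$

If $d<10^6s$, then $h=O(s)$ and we are done. From here, assume $d\ge10^6s$.

*Step 2: trees.* Let $B_0=1$, $B_1=10^6$ and $B_{i+1}=B_i^2$ for $i\ge1$. Let $I$ be the largest index with $sB_I\le d$. Let $J$ be the leaves of $s$ identical trees of height $I$. A level-$i$ block is the set of $B_i$ leaves below a node of height $i$. It has $b_i=B_i/B_{i-1}$ children, where $b_i\ge\max\{10^6,\sqrt{B_i}\}$. Put
$$t_i=\min\left\{s,\left\lceil\frac{L}{64\ln B_i}\right\rceil\right\}.$$
A level-$i$ *group* consists of the level-$i$ blocks at one position in $t_i$ cyclically consecutive trees. Let $\mathcal F$ contain all transversals of size at least 2 of all groups.

Put $\Lambda=n^{1/16}$. If $t_i\ge2$, then $t_i\le L/(32\ln B_i)$, so a group has at most $(B_i+1)^{t_i}\le\Lambda$ transversals. There are at most $\Lambda$ such levels, and at each a location lies in at most $t_i\le\Lambda$ groups. Hence a location lies in at most $\Lambda^3$ members of $\mathcal F$. Take
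$$K=2k,\qquad H=\lceil100\Lambda/\epsilon\rceil,\qquad T=K+\lceil\Lambda^3H\rceil.$$
Since $d/\epsilon\le n^{1/3}$ and $n\ge10^{18}$, we have $dT\le2n^{2/3}+102n^{7/12}<n$. Thus, (1) holds. We use the monitor for this threshold.

*Step 3: one level.* At level $i\ge1$, use $\lambda=e^{-10\epsilon/t_i}$, and let $A$ be a uniformly random level-$i$ block. Averaging Lemma 1 over the groups gives
$$\mathbb E\,\sigma(A)\le\frac{1-e^{-\epsilon}}{1-e^{-10\epsilon}}+\frac{\epsilon/100}{1-e^{-10\epsilon}}\le0.65,$$
because both fractions increase with $\epsilon\le1$. Hence $\Pr[\sigma(A)>0.9]<0.73$. Lemma 2 with $\tau\ge1/2$ gives $\Pr[|A\cap C|\ge B_i/100]>0.87$. Therefore, with probability at least $0.1$,
$$|A\cap C|\ge B_i/100\quad\text{and}\quad\sigma(A)\le0.9.\tag{5}$$

For any block $A$, let $\mu(A)=\min_{j\in A\cap C}x_j$, and let $\mu(A)=K+1$ if $A\cap C=\emptyset$. Then $1\le\mu(A)\le K+1$, and $\mu(A)$ is the minimum of $\mu(A')$ over the children $A'$ of $A$.

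Under (5), at least $b_i/100$ children meet $C$, and over these children
$$\sum_{A'}\lambda^{\mu(A')-\mu(A)}\le\frac1{\max_j\omega_j}\le10.$$
By Jensen's inequality, their mean value of $\mu(A')-\mu(A)$ is at least
$$\frac{\ln(b_i/1000)}{\ln(1/\lambda)}\ge\frac{t_i\ln B_i}{40\epsilon}.$$
The children that miss $C$ have larger $\mu$, so the bound also holds for the mean over all children.

*Step 4: adding the levels.* Let $\mu_i$ be the expected mean of $\mu$ over the level-$i$ blocks. Step 3 gives $\mu_{i-1}-\mu_i\ge t_i\ln B_i/(400\epsilon)$. Since $\mu_0-\mu_I\le K=2k$,
$$\sum_{i=1}^I\min\{s\ln B_i,\ L\}\le64\sum_{i=1}^It_i\ln B_i=O(\epsilon k).\tag{6}$$
Let $\Psi(u)=L\ln(1+su/L)$. Then $\Psi'\le s$ and $\Psi(2u)-\Psi(u)\le\min\{su,L\}$. By the choice of $I$, we have $U\le1+2\ln B_I$. Therefore,
$$h=s+\Psi(U)\le2s+s\ln B_1+\sum_{i=1}^I\min\{s\ln B_i,\ L\}.$$
By (4) and (6), $h=O(\epsilon k)$. Together with the second part of (4), this proves the bound. Q.E.D.

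## 5 MECHANISMS

Here, we give monitors that meet the bounds of Section 4. Lowering a heavy record can increase the light counts $\ell(D)$, so both monitors use noise whose density rises gradually before its peak.

### 5.1 Conditioned Laplace Monitor

Let $s=1$, and let $v(D)$ be the number of heavy records. Choose $\gamma\in(0,1)$, $\theta>0$ and $\epsilon_1\in(0,\epsilon)$ with
$$\gamma(1-e^{-\theta})\le1-e^{-\epsilon_1}.\tag{7}$$
Put
$$v_0=\frac1{\epsilon_1}\ln\frac1{1-\gamma},\qquad\zeta=1-e^{-(\epsilon-\epsilon_1)},\qquad w=v_0+\frac1\theta\ln\frac\Delta\zeta.$$
Let $f$ be the density proportional to $e^{\theta(z-w)}$ for $z\le w$ and to $e^{-\epsilon_1(z-w)}$ for $z\ge w$, with the same constant on both sides.

**Algorithm 1** Conditioned Laplace monitor

1. With probability $q_v=\min\{1,(1-\gamma)e^{\epsilon_1v}\}$, where $v=v(D)$, abort and output $\emptyset$.
2. For each $j$ independently, draw $y_j$ from the density $f(y_j-\ell_j(D))$ conditioned on $y_j\ge c_j(D)$.
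3. Output $\{j:y_j<T\}$.

**Lemma 3.** *If records have at most $\Delta$ visits, Algorithm 1 is a monitor for every $d$. On $(1,0)$-regular datasets, its OTP probability at margin $k\ge w$ is at least $\gamma(1-e^{-\epsilon_1(k-w)})$.*

**Proof.** Certificates are correct because $y_j\ge c_j(D)$. Let $D'$ be obtained by lowering one record. Then $v(D')\in\{v,v-1\}$, so the abort probabilities have ratio at most $e^{\epsilon_1}$. If $q_v=1$, nothing else remains to be checked. Otherwise, $v<v_0$, and $y$ is produced with density
$$(1-q_v)\prod_jf(y_j-\ell_j)\,\frac{\mathbf 1[y_j\ge c_j]}{Z_j},\qquad Z_j=\int_{c_j-\ell_j}^\infty f.$$
Since $c_j-\ell_j\le v_0$, we have $1-\zeta/\Delta\le Z_j\le1$. At most $\Delta$ of the $Z_j$ change, so they contribute at most $1/(1-\zeta)=e^{\epsilon-\epsilon_1}$ to the ratio of densities. The indicators can only increase from $D$ to $D'$. For the remaining factors, there are three cases.

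- If $\ell$ is unchanged, their ratio is at most 1.
- If a single visit is deleted, their ratio is at most $\sup_zf(z)/f(z+1)=e^{\epsilon_1}$.
- If a heavy record becomes a single-visit record, their ratio is at most
$$e^\theta\,\frac{1-e^{\epsilon_1}q_{v-1}}{1-q_{v-1}}\le e^\theta\,\frac{1-e^{\epsilon_1}(1-\gamma)}{\gamma}\le e^{\epsilon_1}.$$
Here, we used $q_{v-1}\ge1-\gamma$ and then (7).

This proves $\epsilon$-ADP. On a $(1,0)$-regular dataset, the algorithm continues with probability $\gamma$. The conditioned noise is then at least $k$ with probability at most $e^{-\epsilon_1(k-w)}$. Q.E.D.

Let $\gamma$ be any positive number below the limit in Theorem 1. We can fix $\theta>1/\kappa$ and $\epsilon_1<\epsilon$ that satisfy (7). Then $k-w\to\infty$, so the OTP probability tends to $\gamma$. This completes the proof of Theorem 1.

### 5.2 Envelope Monitor

For general $s$, we calibrate the lower tail of the noise to the at most $n$ records that are present, which may be far fewer than all possible light records. Put
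$$\epsilon'=\epsilon/5,\qquad a=\epsilon'/250,\qquad w=\frac La\ln\left(1+\frac{sU}L\right).$$
Let $f$ be the probability density that equals $f_0e^{-\varphi(z)}$ for $z\ge0$ and vanishes for $z<0$, where
$$\varphi(z)=\begin{cases}\frac Ls\left(e^{a(w-z)/L}-1\right)&(0\le z\le w),\\[2pt]\frac as(z-w)&(z\ge w).\end{cases}$$
The function $\varphi$ is convex and Lipschitz on $[0,\infty)$, and
$$\varphi(0)=U,\qquad f_0\le a/s,\qquad-\varphi'=a\left(\frac1s+\frac\varphi L\right)\text{ on }(0,w).\tag{8}$$
Let $F(z)=\prod_jf(z_j)$, and define
$$Q_D(y)=\max_R\ e^{-\epsilon'|R|}\,F\Big(y-\ell(D)+\sum_{r\in R}r\Big),$$
where $R$ ranges over the sub-multisets of the light records of $D$. In other words, the mechanism may ignore records at a price of $\epsilon'$ each.

**Algorithm 2** Envelope monitor

1. Draw $y\in\mathbb R^d$ with density proportional to $Q_D(y)$.
2. Let $u=\max_j(c_j(D)-y_j)+X$, where $X$ is exponential with mean $1/\epsilon'$.
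3. Output $\{j:y_j+u<T\}$.

The key fact is that taking the maximum adds little mass.

**Lemma 4.** *For every dataset of $n\ge2$ records, $\int Q_D\le50/49$.*

**Proof.** Let $\Gamma\subseteq[0,1]^d$ be the convex hull of zero and the light records of $D$. For $t\ge0$, define
$$F_t(z)=\sup_{v\in t\Gamma}F(z+v),\qquad V(t)=\int F_t.$$
Since $F$ is log-concave and $\{(t,v):t\ge0,\ v\in t\Gamma\}$ is convex, $F_t(z)$ is log-concave in $(t,z)$. Prékopa's theorem [16] states that marginals of log-concave functions are log-concave. Hence $V$ is log-concave, and $V(0)=1$. We bound its slope at zero. In this proof, $O(\cdot)$ refers to $t\to0$ with everything else fixed.

First, consider $z$ with a negative coordinate. Then $F_t(z)=0$ unless all $z_j\ge-t$, in which case $F_t(z)\le e^{O(t)}F(z_+)$, where $z_+$ is the positive part of $z$. These points contribute at most
$$e^{O(t)}\big((1+tf(0))^d-1\big)=t\,d\,f(0)+O(t^2).$$
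By (8), $d\,f(0)\le a/e$.

Next, consider $z\ge0$, and let $Y_j=\varphi(z_j)\mathbf 1[z_j<w]$. By convexity and (8), almost everywhere
$$F_t(z)\le F(z)\exp\left(ta\left(1+\frac{Y^*}L\right)\right),\qquad Y^*=\max_r\sum_{j:r_j=1}Y_j,$$
where $r$ ranges over the light records of $D$, and $Y^*=0$ if there is none. Let $z$ have density $F$. Substituting $u=\varphi(z_j)$ and using $|\varphi'|\ge au/L$ gives
$$\mathbb E\,e^{Y_j/2}-1\le\frac Ls\int_0^\infty\frac{e^{-u/2}-e^{-u}}u\,du=\frac Ls\ln2.$$
There are at most $n$ light records, each with at most $s$ visits, so $\mathbb E\,e^{Y^*/2}\le n2^L$. By Jensen's inequality, $\mathbb EY^*\le2(1+\ln2)L$.

Since $Y^*$ is bounded, the two parts together give
$$V(t)\le1+ta\big(e^{-1}+1+2(1+\ln2)\big)+O(t^2)\le1+5at+O(t^2).$$
Log-concavity now implies $V(t)\le e^{5at}$ for all $t\ge0$.

Finally, $\sum_{r\in R}r\in t\Gamma$ whenever $t\ge|R|$. Therefore,
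$$Q_D(y)\le\int_0^\infty\epsilon'e^{-\epsilon't}F_t(y-\ell(D))\,dt,$$
and $\int Q_D\le\epsilon'/(\epsilon'-5a)=50/49$. Q.E.D.

**Lemma 5.** *For $\epsilon\le1$ and $n\ge2$, Algorithm 2 is a monitor on $\{0,1\}^d$. On $(s,g)$-regular datasets, it has OTP probability $0.9$ at margin $g+O(h/\epsilon)$.*

**Proof.** Certificates are correct because $y_j+u\ge c_j(D)$.

For privacy, we have $f(z)\le e^{a/s}f(z+1)$, so $F(z-r)\le e^aF(z)$ for every light $r$. Adding $r$ to the light records therefore multiplies $Q_D(y)$ by at most $e^{\epsilon'}$. It multiplies $Q_D(y)$ by at least $e^{-\epsilon'}$, because $r$ can be put in $R$. After normalization, the density changes by a factor of at most $e^{2\epsilon'}$ in either direction. Lowering a record removes at most one light record and adds at most one, so Line 1 costs $4\epsilon'$. For fixed $y$, lowering a record decreases $\max_j(c_j-y_j)$ by an amount in $[0,1]$. Hence Line 2, which is aLap, costs $\epsilon'$. The total is $\epsilon$.

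For utility, $Q_D(y)\ge F(y-\ell(D))$. By Lemma 4, the distribution of $y$ is a mixture in which, with probability $0.98$, $y=\ell(D)+z$ with $z\sim F$. In that case $z\ge0$, so $u\le g+X$ and
$$y_j+u\le c_j(D)+g+z_j+X.$$
The events $z_j>w+4s/a$ and $X>4/\epsilon'$ each have probability at most $e^{-4}$. Thus, a location whose margin exceeds
$$g+w+4s/a+4/\epsilon'=g+O(h/\epsilon)$$
is certified with probability at least $0.98(1-2e^{-4})>0.9$. Q.E.D.

If $g>d/\epsilon$, we instead use aLap with $\Delta=d$, for which margin $\lceil3d/\epsilon\rceil$ suffices. This completes the proof of Theorem 2.

*Remark.* Algorithm 2 does not need to know $g$. We have not optimized its constants, and we make no claim about its running time.

## 6 RELATIONSHIP TO DIFFERENTIAL PRIVACY

Section 4 used one record that visits every location. Here, we show that a random number of such records removes the asymmetry.

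A mechanism satisfies *add/remove $(\epsilon,\delta)$-DP* if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ whenever one of $D,D'$ is obtained from the other by replacing a record with zero. Replacing one record with an arbitrary other, as in the DP definition of [17], takes two such steps.

Given $\eta>0$ and an integer $N$, the *padded mechanism* draws $G\in\{0,\dots,N\}$ with $\Pr[G=i]=\pi_i\propto e^{\eta i}$. It appends $G$ copies of $\mathbf 1_{[d]}$ and $N-G$ zero records to its $n$ input records, and it runs $\mathcal M$.

**Theorem 3.** *Let $\mathcal M$ be an order-invariant $\epsilon$-ADP mechanism on datasets of $n+N$ records from $\{0,1\}^d$, and let $\delta,\beta\in(0,1)$.*

1. *If $N+1\ge\eta^{-1}\ln(1+(e^\eta-1)/\delta)$, the padded mechanism satisfies add/remove $(\epsilon+\eta,\delta)$-DP. In particular, $N=\lfloor\eta^{-1}\ln(1/\delta)\rfloor+1$ suffices.*
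2. *Suppose $N\ge\eta^{-1}(\epsilon n+\ln(1/\beta))$. Run the padded mechanism with probability $1-\beta$, and otherwise run $\mathcal M$ on the all-zero dataset. This satisfies add/remove $(\epsilon+\eta,0)$-DP.*

**Proof.** Let $D'$ be $D$ with a record $r$ replaced by zero. Let $P_{D,i}$ be the output distribution given $G=i$, and let $P_D=\sum_i\pi_iP_{D,i}$. ADP gives $P_D\le e^\epsilon P_{D'}$.

For $i\ge1$, pad $D'$ with $G=i$ and lower one dummy $\mathbf 1_{[d]}$ to $r$. Up to order, the result is $D$ padded with $G=i-1$. Hence $P_{D',i}\le e^\epsilon P_{D,i-1}$, and
$$P_{D'}\le e^{\epsilon+\eta}P_D+\pi_0P_{D',0},\qquad\pi_0=\frac{e^\eta-1}{e^{\eta(N+1)}-1}\le e^{-\eta N}.$$
This proves part 1.

For part 2, let $P_0$ be the output distribution on the all-zero dataset. ADP gives $P_{D',0}\le e^{\epsilon n}P_0$, and the assumption on $N$ gives $(1-\beta)\pi_0e^{\epsilon n}\le(e^\eta-1)\beta$. Therefore,
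$$(1-\beta)P_{D'}+\beta P_0\le e^{\epsilon+\eta}(1-\beta)P_D+e^\eta\beta P_0.$$
The other direction follows from $P_D\le e^\epsilon P_{D'}$. Q.E.D.

Consequently, consider any order-invariant task on unrestricted records whose loss changes by at most 1 per appended record. The error of an $\epsilon$-ADP mechanism on $n+N$ records is matched on $n$ records under add/remove $(\epsilon+\eta,\delta)$-DP, up to the additive term $N$ of part 1.

**Example 3 (Top-$k$ query).** The asymmetric report noisy max algorithm [17, Algorithm 1] adds exponential noise of mean $k/\epsilon$ to each count and reports the $k$ largest noisy counts. Padding raises all counts equally, so it does not change the distribution of the reported indices. After we subtract $N$, the values have one common extra error $N-G$, whose mean is at most $1/\eta$. Take $\eta=\epsilon/\sqrt k$ in part 2. We obtain pure add/remove DP with budget $(1+1/\sqrt k)\epsilon$. Except with an arbitrarily small probability $\beta$, the only change is a shift of mean at most $\sqrt k/\epsilon$. For large $k$, the accuracy of this algorithm therefore does not depend on asymmetry.

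*Remark.* For $\eta=\epsilon\le1$ and $\delta\le\epsilon/100$, the first bound on $N$ in part 1 is optimal up to a constant factor. Take $d=1$. After any padding by $N$ records, aLap has OTP probability at least $1-1/e$ at margin $k=N+\lceil1/\epsilon\rceil$. Under $(2\epsilon,\delta)$-DP, the OTP probability is at most $\delta(e^{2\epsilon k}-1)/(e^{2\epsilon}-1)$ [17, Theorem 8]. Hence $k\ge\ln(\epsilon/\delta)/(2\epsilon)$.

## 7 CONCLUSION

We determined the cost of allowing large records in location monitoring under ADP. For single-visit data, we found the limiting OTP probability and a simple monitor that attains it, with a margin logarithmic in the largest possible record. For multiple visits, we found the optimal margin up to constants when $\epsilon\le1$ and $n\ge(d/\epsilon)^3$, and showed how it grows with the size of the dataset. We also showed that, on unrestricted records, dummy records convert order-invariant ADP mechanisms into DP mechanisms.

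The lower bound of Theorem 2 uses a threshold that grows with $n$. The optimal margin for multiple visits at a small prescribed threshold remains open, as does an efficient implementation of Algorithm 2.
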